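# Online Contract Design for Creator Economy with GenAI: A Dimension-Free Regret Exponent for Regular Contract Families

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that pays for both human and Generative Artificial Intelligence (GenAI) content must learn its contract from the creators' reactions. For contracts with $d$ parameters and a constraint on total quality, Liu, Zheng, Wu and Chen state a regret bound of $O(T^{d/(d+1)})$. We improve this bound for every $d\ge3$, under a discretization condition that their analysis uses implicitly.

Call a contract family *regular* if it is twice continuously differentiable and some parameter direction makes every contract steeper. For regular families we obtain $\tilde O(T^{2/3})$ regret, posting only contracts from the family. The constant depends on the family, but the exponent does not. The sigmoid-polynomial family of Liu et al. is regular, and we prove an $\Omega(T^{2/3})$ lower bound for it. For arbitrary families we obtain $\tilde O(T^{(d-1)/d})$, and this exponent is optimal in the worst case over Lipschitz families. Effort costs need not be convex or smooth, and revenue only has to be monotone in quality.

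## CCS CONCEPTS

• **Networks → Network economics**; • **Theory of computation → Online learning theory**.

## 1 INTRODUCTION

Content platforms reward creators according to the quality of their work. GenAI gives creators a cheap way to reach a fixed quality, so a badly chosen reward can draw skilled creators away from manual work. Liu et al. [12] therefore propose contracts with two parts: a reward curve for human content and a separate reward for GenAI content. The platform learns both parts online, maximizing profit subject to a floor on total quality.

Existing guarantees deteriorate as the contract becomes more flexible. With $d$ parameters, Zhu et al. [18] obtain $\tilde O(T^{(d+1)/(d+2)})$ regret for feature-based contracts under Lipschitz responses. Liu et al. state $O(T^{d/(d+1)})$, which to our knowledge is the best stated rate for the GenAI model. Both methods explore a $d$-dimensional grid of contracts.

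In this work, we show that the exponent need not depend on $d$. There are two challenges. First, responses jump when the contract changes, and the platform must predict them for far more contracts than it can post. Second, revenue is noisy and may also jump, so nearby qualities cannot simply share an estimate.

We address the first challenge by keeping track of the responses that past choices have not ruled out. The platform posts a random contract whose remaining predictions contradict each other. The contradictions fall into few classes, regardless of $d$, and an observation removes half of its class on average. For the second challenge, we share revenue samples according to the rank of their quality, which requires only monotonicity.

Our contributions are as follows. The upper bounds assume the discretization condition (Assumption 1) and per-item feedback. They also assume that the platform knows the quality floor or can detect its violation.

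- For regular families, including sigmoid-polynomials of every positive degree, we prove $O(T^{2/3}\log^{2/3}T)$ regret (Theorem 1). For the four-parameter family in the experiments of [12], without its ad hoc change at zero quality, the exponent falls from $4/5$ to $2/3$.
- For arbitrary families with $d\ge3$, we prove $\tilde O(T^{(d-1)/d})$ regret (Theorem 2).
- We prove that the first exponent is optimal for sigmoid-polynomials, and that the second is optimal in the worst case over families that are Lipschitz in their parameters (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Online Contract Design

We follow the model of [12] and make its technical conventions explicit.

**Content Creation.** There are $n$ creators, and creator $i$ has a fixed budget $z_i\in[0,1]$. Manual effort $z\in[0,z_i]$ produces quality $g(z)\in[0,1]$, where $g$ is continuous and nondecreasing. GenAI costs effort $\hat z>0$ and is available if $\hat z\le z_i$. It produces quality $g_{ai}=g(z^h)$, where $z^h>\hat z$. The platform knows $g_{ai}$, but not $g$, $z^h$ or the budgets.

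**Contract.** A contract is a point $y=(x,a)\in Y=[-1,1]^{d-1}\times[0,1]$. It pays $f(q;x)\in[0,1]$ for human content of quality $q$, and $a$ for GenAI content. The family $f$ is known and upper semicontinuous in $q$. Liu et al. index the GenAI reward by an estimate of $z^h$, whereas we use the reward itself as the last coordinate.

We represent a creator's choice by a *position* in $X=[0,1]\cup\{2\}$, where $2$ stands for GenAI. A position $q\le1$ has quality $\chi(q)=q$ and payment $F_y(q)=f(q;x)$. For GenAI, $\chi(2)=g_{ai}$ and $F_y(2)=a$.

**Creator.** Creators myopically maximize payment minus effort. Ties are broken by a fixed measurable rule, under which the choice among manual options depends only on $x$. We write $q_i(y)\in X$ for the response of creator $i$.

**Platform.** In round $t$, the platform posts $y_t\in Y$ and observes every position $q_i(y_t)$ and every revenue $R_{i,t}\in[0,1]$. Given the past and $y_t$, the mean of $R_{i,t}$ is $r_i(\chi(q_i(y_t)))$. Each $r_i:[0,1]\to[0,1]$ is unknown and nondecreasing.

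### 2.2 Problem Formulation

The expected profit is
$$u(y)=\sum_{i=1}^n\big[r_i(\chi(q_i(y)))-F_y(q_i(y))\big].$$
Let $g_i^*$ be the best quality available to creator $i$, and let $\alpha\in(0,1)$. A contract is *feasible* if
$$\sum_i\chi(q_i(y))\ge Q_0:=(1-\alpha)\sum_i g_i^*.$$
We take $Q_0$ as an input, and Remark 1 relaxes this. Let $u^*$ be the supremum of $u$ over feasible contracts. As in [12], the regret is
$$\mathfrak R_T=\sum_{t=1}^T\begin{cases}u^*-u(y_t),&y_t\text{ feasible},\\ \Delta,&\text{otherwise}.\end{cases}\tag{1}$$
The penalty satisfies $\Delta\ge2n$, so no round costs more than $\Delta$.

**Assumption 1 (Discretization).** *There are $L>0$ and $\delta_0\in(0,1]$ such that, for each $\delta\in(0,\delta_0]$, some axis-parallel cube of side $\delta$ in $Y$ has at least half of its volume filled by feasible contracts with $u\ge u^*-L\delta$.*

The analysis in [12] charges $L\delta$ per round for replacing the optimum by a randomly chosen cell representative. If a uniform point of some cell has expected one-round regret at most $L\delta$, then Markov's inequality gives Assumption 1 with constant $2L$ whenever $2L\delta<\Delta$. The assumption allows both profit and responses to be discontinuous. Some such condition is necessary, because Lipschitz continuity of $f$ in $x$ alone does not permit sublinear regret (Remark 2).

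### 2.3 Design Challenges

**Effort is Hidden.** The platform can use only what choices reveal. Suppose $q$ and $q'$ are best responses of one creator to payment functions $H$ and $H'$ on $X$. Adding the two optimality inequalities cancels the efforts and gives the classical revealed-preference inequality
$$(H-H')(q)\ge(H-H')(q').\tag{2}$$
In particular, $q\ge q'$ if $H-H'$ is strictly increasing.

**Pruning is Not Enough.** When every grid contract is feasible, the intermediate bound in the proof sketch of [12] becomes $\sqrt{T\log T/\delta^d}+L\delta T$. This is $\Omega(T^{(d+1)/(d+2)})$ for every $\delta$. We therefore compare with the rate stated in [12], but do not rely on its proof.

## 3 CONTRACT DESIGN

**Solution Setup.**

**Definition 1 (Regular Family).** *The family $f$ is regular if it is $C^2$ in $(q,x)$ and there is a vector $v_0$ with $v_0\cdot\nabla_x\partial_qf>0$ on $[0,1]\times[-1,1]^{d-1}$.*

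Regularity concerns only the platform's own family. The sigmoid-polynomial family of [12] is $f(q;x)=\sigma(P_x(q))$, where $\sigma(t)=1/(1+e^{-t})$ and $P_x(q)=\sum_{j=0}^{d-2}x_jq^j$.

We say that a function $D$ has *slope at least $c$* if $D(q')-D(q)\ge c(q'-q)$ for all $q<q'$ in $X$.

**Lemma 1.** *The sigmoid-polynomial family is regular for $d\ge3$. For every regular family, there are $M\ge1$, $\kappa\in(0,M]$, a vector $v$ with $\|v\|_1=1$, and extensions of the functions $F_y$ to $[0,2]$ such that:*

- *(R1) $|F_y'|\le M$, and $F_y'$ is $M$-Lipschitz.*
- *(R2) $|F_y-F_{y'}|$ and $|F_y'-F_{y'}'|$ are at most $M\|y-y'\|_\infty$.*
- *(R3) $F_{y+\lambda v}-F_y$ has slope at least $\kappa\lambda$ whenever $\lambda\ge0$ and $y,y+\lambda v\in Y$.*

The lemmas of this section are proved in Appendix A.

**Step 0: Discretization.**

Fix a precision $\rho\in(0,1]$. Choose a $(\rho/M)$-net $\mathcal G\subset Y$ in the maximum norm, with $|\mathcal G|\le(2M/\rho)^d$. Put $\beta=\rho/(9M)$ and divide $[0,1]$ into $\lceil2/\beta\rceil$ equal intervals. These intervals and $\{2\}$ are the *cells*. Write $y\prec y'$ if $F_{y'}-F_y$ has slope at least $2\rho$.

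**Step 1: Learning the Responses.**

*Step 1.1: Removing Conflicts.* We treat one creator $i$ at a time. For $y\in\mathcal G$, define the tilted payments $F_y^\pm(q)=F_y(q)\pm\rho q$, which are never posted. Given the observations $(y_s,q_s)$ collected for this creator, let
$$S^\pm(y)=\{q\in X:(F_y^\pm-F_{y_s})(q)\ge(F_y^\pm-F_{y_s})(q_s)\text{ for all }s\}.$$
These compact sets shrink over time. By (2), they contain the best responses to $F_y^\pm$.

A *conflict* is a triple $(y,I,J)$, with $y\in\mathcal G$ and cells $I,J$, that has witnesses
$$p\in S^+(y)\cap I,\qquad p'\in S^-(y)\cap J,\qquad p<p'.$$
The two predictions cannot both be correct, since steeper payments cannot lower the response. While conflicts exist, the platform draws one uniformly at random and posts its contract $y$. When none is left, it sets $\theta_i(y)=\min S^+(y)$.

**Lemma 2.** *For a regular family, Step 1.1 takes $O\big((dM/\rho)\log^2(2M/\rho)\big)$ rounds per creator in expectation. At termination, for all $y\in\mathcal G$ and $y'\in Y$,*
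$$y\prec y'\ \Rightarrow\ \theta_i(y)\le q_i(y'),\qquad y'\prec y\ \Rightarrow\ q_i(y')\le\theta_i(y).$$

Thus the number of rounds is nearly linear in $1/\rho$, although the net has order $\rho^{-d}$ points.

*Step 1.2: Certifying Contracts.* For $y\in\mathcal G$, define
$$Z_i(y)=X\cap\Big[\max_{y'\in\mathcal G:\,y'\prec y}\theta_i(y'),\ \min_{y'\in\mathcal G:\,y\prec y'}\theta_i(y')\Big],$$
where an empty maximum is $0$ and an empty minimum is $2$. By Lemma 2, $q_i(y)\in Z_i(y)$. Set
$$\underline q_i(y)=\min_{Z_i(y)}\chi,\qquad \bar F(y)=\sum_i\max_{Z_i(y)}F_y.$$
These known numbers form a *certificate*, meaning that
$$\underline q_i(y)\le\chi(q_i(y)),\qquad \sum_iF_y(q_i(y))\le\bar F(y)\le n.\tag{3}$$
We keep the set $\mathcal A$ of contracts with $\sum_i\underline q_i(y)\ge Q_0$. All of them are feasible.

**Step 2: Learning the Revenue.**

We run exponential weights [3] on $\mathcal A$, with a kernel-smoothed estimator in the spirit of [5]. Our kernel acts on ranks. Let
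$$\gamma=\min\{1,(\ln(2|\mathcal A|)/T)^{1/3}\},\qquad\eta=\gamma^2/n,$$
and start with the uniform distribution.

Let $\nu_t$ be the current distribution. For each creator $i$, sort $\mathcal A$ by increasing $\underline q_i$. Partition $[0,1]$, in this order, into intervals $J_{i,t}(y)$ of lengths $\nu_t(y)$. For independent uniform points $\xi\in J_{i,t}(y)$ and $\xi'\in J_{i,t}(y')$, put
$$k_{i,t}(y,y')=\gamma^{-1}\Pr[\xi\le\xi'\le\xi+\gamma].$$
The platform posts $y_t\sim\nu_t$ and updates
$$\hat\ell_t(y)=\bar F(y)+\sum_i(1-R_{i,t})k_{i,t}(y,y_t),\qquad \nu_{t+1}(y)\propto\nu_t(y)e^{-\eta\hat\ell_t(y)}.\tag{4}$$

**Lemma 3.** *Let $\mathcal A$ be any nonempty finite set of contracts with certificates (3), and put $\underline u(y)=\sum_ir_i(\underline q_i(y))-\bar F(y)$. Over any fixed number $T'\le T$ of rounds of Step 2,*
$$\mathbb E\sum_{t=1}^{T'}\Big(\max_{\mathcal A}\underline u-u(y_t)\Big)\le4nT^{2/3}\ln^{1/3}(2|\mathcal A|).$$

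> **Algorithm 1: Conflict Sampling for Contract Design**
>
> 1. Build $\mathcal G$ and the cells.
> 2. For each creator, post uniformly random conflicts until none remains.
> 3. Compute the certificates and the set $\mathcal A$.
> 4. Run update (4) in the remaining rounds. If $\mathcal A$ is empty, post any contract.
>
> The algorithm stops whenever round $T$ is reached.

## 4 EXTENSION TO ARBITRARY CONTRACT FAMILIES

Without regularity, one reward curve may reveal nothing about another. However, the GenAI reward can still be searched by bisection, and Step 2 still applies.

Fix $x$. At $a=0$, every creator works manually, which reveals her preferred manual option. Creator $i$ has a threshold $a_i(x)$, possibly infinite. She chooses that manual option when $a<a_i(x)$ and GenAI when $a>a_i(x)$. Hence $O(n\log T)$ rounds of bisection determine all responses to $(x,a)$ for every $a\in\{0,1/T,\dots,1\}$.

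> **Algorithm 2: Threshold Search with Precision $\epsilon$**
>
> 1. Draw $\lceil3\epsilon^{-(d-1)}\ln T\rceil$ independent uniform points $x\in[-1,1]^{d-1}$.
> 2. For each point, determine the responses for all $a\in\{0,1/T,\dots,1\}$.
> 3. Let $\mathcal A$ consist of the feasible pairs, certified by their exact qualities and payments.
> 4. Continue with line 4 of Algorithm 1.

## 5 THEORETICAL ANALYSIS

The constants hidden by $O(\cdot)$ in this section are absolute.

### 5.1 Upper Bounds

**Theorem 1 (Regular Families).** *Suppose that $f$ is regular and Assumption 1 holds. Let $T\ge5$ be large enough that*
$$\epsilon:=(\Delta\ln^2T/T)^{1/3}\le\min\{\delta_0,\ \kappa/(129n),\ 1/M\}.$$
*Then Algorithm 1 with $\rho=\epsilon^2$ satisfies*
$$\mathbb E\,\mathfrak R_T=O\Big(\big(L+nM(d+1/\kappa)\big)\,\Delta^{1/3}\,T^{2/3}\ln^{2/3}T\Big).$$

For sigmoid-polynomials, $M$ and $1/\kappa$ depend only on $d$. They may grow quickly with $d$, so it is the exponent that is dimension-free.

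We first show that some nearly optimal contract receives an accurate certificate.

**Lemma 4.** *Suppose that $f$ is regular, Assumption 1 holds, and $128n\rho/\kappa<\delta\le\delta_0$. When Step 1 ends, some $y\in\mathcal A$ satisfies*
$$\underline u(y)\ge u^*-L\delta-140nM\rho/(\kappa\delta).$$

*Proof.* Put $\tau=4\rho/\kappa$, so that $\delta>32n\tau$. Call a contract *good* if it is feasible and has profit at least $u^*-L\delta$.

The projection of a cube of side $\delta$ onto $v^\perp$ has volume $\delta^{d-1}\|v\|_1/\|v\|_2$. By Assumption 1 and Fubini's theorem, some line parallel to $v$ meets the good contracts in Euclidean length at least $\delta\|v\|_2/2$. Write its intersection with $Y$ as $y(\lambda)=y(0)+\lambda v$ for $0\le\lambda\le\bar\lambda$. The good values of $\lambda$ have measure at least $\delta/2$. Those in $[0,\bar\lambda-4\tau]$ have measure at least $\delta/4$.

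By (R3) and (2), each $q_i(y(\lambda))\in[0,2]$ is nondecreasing in $\lambda$. Therefore the nonnegative function
$$W(\lambda)=\sum_i\big[q_i(y(\lambda+4\tau))-q_i(y(\lambda))\big]$$
has integral at most $8n\tau$ over $[0,\bar\lambda-4\tau]$. We can thus choose a good $\lambda$ with $W:=W(\lambda)\le32n\tau/\delta<1$.

Let $y_0=y(\lambda)$ and $y_4=y(\lambda+4\tau)$. For $j=1,2,3$, let $y_j\in\mathcal G$ lie within $\rho/M$ of $y(\lambda+j\tau)$. Each step along the line adds slope at least $4\rho$, and each rounding changes slopes by at most $\rho$. Hence $y_0\prec y_1\prec y_2\prec y_3\prec y_4$, and Lemma 2 gives
$$Z_i(y_2)\subseteq[\theta_i(y_1),\theta_i(y_3)]\subseteq[q_i(y_0),q_i(y_4)].$$

Since $W<1$, the last interval is either $\{2\}$ or contained in $[0,1]$. In both cases $\underline q_i(y_2)\ge\chi(q_i(y_0))$. So $y_2\in\mathcal A$, and its certified revenue is at least the expected revenue of $y_0$.

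Finally, $\|y_2-y_0\|_\infty\le2\tau+\rho/M\le3\tau$. By (R1) and (R2),
$$\bar F(y_2)-\sum_iF_{y_0}(q_i(y_0))\le MW+3nM\tau\le35nM\tau/\delta.\qquad\square$$

*Proof of Theorem 1.* We have $2M/\rho\le2/\epsilon^3\le T$. By Lemma 2, the expected cost of Step 1 is
$$O(\Delta ndM\epsilon^{-2}\ln^2T)=O(ndM\epsilon T).$$
Step 2 posts only feasible contracts. By Lemma 3, and by Lemma 4 with $\delta=\epsilon$, its expected cost conditional on Step 1 is at most
$$(L+140nM/\kappa)\epsilon T+O\big(nT^{2/3}(d\ln T)^{1/3}\big).$$
The last term is $O(nd\epsilon T)$. Adding the two costs proves the theorem. $\square$

**Theorem 2 (Arbitrary Families).** *Suppose that $d\ge3$ and Assumption 1 holds. Let $T\ge5$ satisfy $\epsilon:=(\Delta\ln^2T/T)^{1/d}\le\delta_0/2$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathfrak R_T=O\big((L+n)(\Delta\ln^2T)^{1/d}\,T^{(d-1)/d}\big).$$

*Proof.* Take the cube of Assumption 1 with $\delta=2\epsilon$, and define good contracts as above. For at least one third of the points $x$ in its base, the good values of $a$ have measure at least $\delta/4$. Otherwise, the good fraction of the cube would be below $\frac13+\frac23\cdot\frac14=\frac12$. Each draw finds such an $x$ with probability at least $\epsilon^{d-1}/3$. All draws therefore fail with probability at most $1/T$, which contributes at most $\Delta\le\epsilon T$ to the expected regret.

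Fix such an $x$. The rewards within $1/T$ of a threshold $a_i(x)$ have measure at most $2n/T$. This is below $\delta/4$, because $\epsilon T\ge\Delta\ln^2T>4n$. So some good $a$ is farther than $1/T$ from every threshold. Rounding it down to the grid preserves all responses and raises no payment. Thus $\max_{\mathcal A}\underline u\ge u^*-2L\epsilon$.

The search costs $O(\Delta n\epsilon^{-(d-1)}\ln^2T)=O(n\epsilon T)$. Since $\ln(2|\mathcal A|)=O(\ln T)$, Lemma 3 bounds the remaining cost by $2L\epsilon T+O(nT^{2/3}\ln^{1/3}T)$. For $d\ge3$, the last term is $O(n\epsilon T)$. $\square$

**Remark 1 (Unknown Quality Floor).** Suppose the platform only observes whether each round was feasible. It then keeps all certified contracts and adds $\lceil2\Delta\rceil$ unpaid fictitious creators in Step 2. Each has the feasibility indicator as its revenue and $\sum_i\underline q_i(y)$ as its sorting key. The indicator is nondecreasing in total quality, so the proof of Lemma 3 applies unchanged. The regret of a round is at most $u^*-u(y_t)+2\Delta\mathbb 1\{y_t\text{ infeasible}\}$. Both theorems therefore hold with an additional term $O(\Delta T^{2/3}(d\ln T)^{1/3})$.

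### 5.2 Lower Bounds

**Theorem 3 (Regret Lower Bounds).** *Let $n=1$, $d\ge3$ and $\alpha\in(0,1)$.*

*(a) For the sigmoid-polynomial family, there are $L,\delta_0,c>0$, depending only on $d$ and $\alpha$, with the following property. For every $T\ge2$, every algorithm has $\mathbb E\,\mathfrak R_T\ge cT^{2/3}$ on some instance satisfying Assumption 1 with these constants.*

*(b) For every $T\ge8^d$, there is a family that is $1$-Lipschitz in $x$ and for which every algorithm has $\mathbb E\,\mathfrak R_T=\Omega(T^{(d-1)/d})$ on some instance satisfying Assumption 1 with $L=2$ and $\delta_0=1/2$.*

The proofs are in Appendices A.4 and A.5. Part (b) shows that a dimension-free exponent requires more structure than the Lipschitz assumption of [12].

## 6 RELATED WORK

### 6.1 Creator Economy

Zhu et al. [18] introduced online contract learning to the creator economy. Yao et al. [16] studied competition between human creators and GenAI. The model, the quality constraint and the regret used here are due to Liu et al. [12]. Both [12] and [18] probe deterministic responses before learning revenue. We follow this order, but Algorithm 1 also infers the responses to contracts that it never posts.

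### 6.2 Learning for Contract Design

Ho et al. [7] formulated contract learning as a bandit problem, and Zhu et al. [17] bounded its regret under hidden actions. Ai et al. [1] determined the rate $\tilde\Theta(T^{m/(m+1)})$ for $m$ outcomes. Poiani et al. [14] obtained $\Theta(T^{2/3})$ for binary actions and adversarial single-dimensional types. These models differ from ours, in which a scalar quality is observed and the reward curve must belong to a given family. Roth et al. [15] optimize from revealed preferences under concavity conditions, which we do not impose.

Our analysis uses a version of Minty's coordinates [13]. Ai et al. [1] already combine such coordinates with revealed preference, and their algorithm covers an $(m-1)$-dimensional coordinate space. We use scalar coordinates, and only to count classes of conflicts. Random sampling of conflicts is reminiscent of Clarkson's algorithms [6]. The counting step resembles independence-number arguments for feedback graphs [2].

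### 6.3 Continuum-Armed Bandit

Lipschitz bandits in dimension $d$ have regret exponent $(d+1)/(d+2)$ [10]. Theorem 3(a) adapts the hidden-bump constructions of [8, 9]. The additional work is to identify the cheapest sigmoid-polynomial contract that induces each quality.

## 7 CONCLUSION

Under the discretization condition, regular contract families can be learned with $\tilde O(T^{2/3})$ regret in every fixed dimension. This exponent is optimal for sigmoid-polynomials. For arbitrary families with $d\ge3$, the optimal worst-case exponent is $(d-1)/d$. Our results concern regret rather than running time, since Algorithm 1 stores a net of size exponential in $d$. An efficient implementation and the optimal dependence on $n$ remain open.

## A PROOF

### A.1 Proof of Lemma 1

*Sigmoid-polynomials.* Let $k=d-2\ge1$ and $P=P_x$. Let $v_0$ be the coefficient vector of the polynomial $-(b-q)^k$. Since $\sigma''=\sigma'(1-2\sigma)$,
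$$v_0\cdot\nabla_x\partial_qf=\sigma'(P)(b-q)^{k-1}\big[k-(1-2\sigma(P))P'(q)(b-q)\big].$$
We have $|1-2\sigma(P)|\le\tanh\frac{k+1}2<1$ and
$$(1-q)|P'(q)|\le(1-q)\sum_{j=1}^kjq^{j-1}=\sum_{j=0}^{k-1}q^j-kq^k\le k.$$
So the bracket is uniformly positive at $b=1$, and hence also for some $b>1$. For this $b$, the whole expression is positive.

*Regular families.* Suppressing $x$, define for $q\in[1,2]$
$$F_y(q)=f(1)+f'(1)(q-1)+\big(a-f(1)-f'(1)\big)(q-1)^2.$$
This is a $C^1$ extension with $F_y(2)=a$. Compactness gives (R1) and (R2).

Let $\kappa_0=\min v_0\cdot\nabla_x\partial_qf>0$, let $B=\max|v_0\cdot\nabla_xf|$, and put $\tilde v=(v_0,B+\kappa_0)$. The function $D=F_{y+\lambda\tilde v}-F_y$ satisfies $D'\ge\kappa_0\lambda$ on $[0,1]$ and $D(2)-D(1)\ge\kappa_0\lambda$. Normalizing $\tilde v$ gives (R3). Finally, enlarge $M$ if necessary so that $M\ge\max\{1,\kappa\}$. $\square$

### A.2 Proof of Lemma 2

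**Correctness.** Let $p^\pm$ be best responses to $F_y^\pm$, which exist by continuity. At termination $\max S^-(y)\le\min S^+(y)$, so $p^-\le\theta_i(y)\le p^+$. If $y\prec y'$, then $F_{y'}-F_y^+$ is strictly increasing, and (2) gives $q_i(y')\ge p^+$. Likewise, $y'\prec y$ gives $q_i(y')\le p^-$.

**A scalar coordinate.** We identify contracts with their extended payment functions $F,G$, and write $q_F,q_G$ for the true responses. Define
$$m(F,q)=F'(q)+2Mq\in[-M,5M].$$
For $p,q\in[0,2]$, put $t=q-p$ and $\mu=m(G,q)-m(F,p)$. By (R1),
$$G(q)-G(p)\le G'(q)t+Mt^2/2,\qquad F(q)-F(p)\ge F'(p)t-Mt^2/2.$$
Subtracting gives
$$(G-F)(q)-(G-F)(p)\le\mu t-Mt^2\le\frac{\mu^2}{4M}.\tag{5}$$
For $(p,q)=(q_F,q_G)$, the left side is nonnegative by (2). Hence
$$|q_F-q_G|\le|m(F,q_F)-m(G,q_G)|/M.\tag{6}$$

Fix a round, and fix witnesses $p<p'$ for every current conflict. Call a conflict with contract $F$ *low* if $q_F-p>\beta$. Otherwise, call it *high* if $p'-q_F>\beta$, and *near* if not. We divide the conflicts into classes with the following property:

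> $(*)$ For any two conflicts in one class, possibly equal, posting the contract of one of them removes the other.

The classes are used only in the analysis.

**Near conflicts.** Classify these by $\lfloor m(F,q_F)/(M\beta)\rfloor$, which gives $O(1/\beta)$ classes. Take a conflict $(F,I,J)$ and another conflict in its class, with contract $G$. By (6), $|q_F-q_G|\le\beta$, and therefore $|F'(q_F)-G'(q_G)|\le3M\beta$.

The window $[q_F-2\beta,q_F+2\beta]\cap[0,2]$ contains $I$, $J$ and $q_G$. On this window,
$$|F'-G'|\le(2+3+3)M\beta<\rho.$$
So $F^+-G$ is strictly increasing there, and $F^--G$ is strictly decreasing. After $G$ is posted, all points of $S^+(F)\cap I$ are at least $q_G$, and all points of $S^-(F)\cap J$ are at most $q_G$. The conflict $(F,I,J)$ is removed, which proves $(*)$.

**Low conflicts.** Choose $s\in\{\beta,2\beta,4\beta,\dots\}$ with $s<q_F-p\le2s$, and put $h=\frac M2\sqrt{\beta s}$. Classify the conflict by
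$$\big(s,\ \lfloor m(F,q_F)/h\rfloor,\ \lfloor m(F,p)/h\rfloor\big).$$
By (R1), $0\le m(F,q_F)-m(F,p)\le6Ms$. The number of classes with a given $s\in[\beta,2)$ is thus at most
$$\Big(\frac{6M}h+2\Big)\Big(\frac{6Ms}h+3\Big)=\Big(\frac{12}{\sqrt{\beta s}}+2\Big)\Big(12\sqrt{s/\beta}+3\Big)=O(1/\beta).$$

Take two conflicts in one class, with contracts $F,G$ and lower witnesses $p_F\in I_F$, $p_G\in I_G$. By (6), $|q_F-q_G|\le h/M\le s/2$. Every $q\in I_G$ therefore satisfies
$$q\le p_G+\beta/2<q_G-s/2\le q_F.$$
Let $w=G-F$. Posting $F$ deletes $q\in I_G$ from $S^+(G)$ whenever
$$D(q):=\frac{w(q_F)-w(q)}{q_F-q}>-\rho.$$
Since $D(q)=\int_0^1w'(q_F+\xi(q-q_F))\,d\xi$ and $w'$ is $2M$-Lipschitz, $D$ is $M$-Lipschitz. It varies by at most $M\beta/2<\rho/2$ on $I_G$. So if $D(p_G)\ge-\rho/2$, the whole cell is deleted, and the conflict of $G$ is removed.

Suppose that neither posting removes the other conflict. Applying this argument in both directions gives
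$$w(p_G)-w(q_F)>\tfrac\rho2(q_F-p_G),\qquad w(q_G)-w(p_F)>\tfrac\rho2(q_G-p_F).$$
Adding these inequalities yields
$$[w(p_G)-w(p_F)]+[w(q_G)-w(q_F)]>\tfrac\rho2\big[(q_F-p_F)+(q_G-p_G)\big]>\rho s.$$
By (5), each bracket on the left is at most $h^2/(4M)=M\beta s/16$. Their sum is below $\rho s$, a contradiction. This proves $(*)$.

**High conflicts.** The reflection $q\mapsto2-q$ preserves (R1), (2) and the lengths of cells, and exchanges the roles of $S^+$ and $S^-$. The argument for low conflicts therefore applies.

**Counting.** There are at most $\Lambda=O(\beta^{-1}\log(1/\beta))$ classes in total. Let their sizes be $C_j$, with sum $C$. By $(*)$, the number of ordered pairs in which posting the first conflict removes the second is at least
$$\tfrac12\sum_jC_j^2\ge C^2/(2\Lambda).$$
A uniformly random conflict thus removes at least $C/(2\Lambda)$ conflicts in expectation. No new conflict ever appears.

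Initially there are at most $\bar C=|\mathcal G|(2/\beta+2)^2$ conflicts. The probability that one remains after $t$ rounds is at most $\min\{1,\bar Ce^{-t/(2\Lambda)}\}$. Summing over $t$ bounds the expected duration by $O(\Lambda\log\bar C)$, which is the stated bound. $\square$

### A.3 Proof of Lemma 3

The bound is trivial if $\gamma=1$, so assume $\gamma<1$. For nonnegative losses, exponential weights satisfies the standard inequality (see [4, proof of Theorem 3.1])
$$\sum_t\langle\nu_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(y)\le\frac{\ln|\mathcal A|}\eta+\frac\eta2\sum_t\langle\nu_t,\hat\ell_t^2\rangle\quad\text{for all }y\in\mathcal A.\tag{7}$$
Write $\mathbb E_t$ for expectation given the history before round $t$. If $y'\sim\nu_t$, then a uniform point of $J_{i,t}(y')$ is uniform on $[0,1]$.

*The comparator.* This observation gives $\sum_{y'}\nu_t(y')k_{i,t}(y,y')\le1$. Moreover, $k_{i,t}(y,y')>0$ implies $\chi(q_i(y'))\ge\underline q_i(y')\ge\underline q_i(y)$. Since $r_i$ is nondecreasing,
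$$\mathbb E_t\hat\ell_t(y)\le\bar F(y)+\sum_i\big(1-r_i(\underline q_i(y))\big)=n-\underline u(y).$$

*The learner.* For $\xi'$ uniform in $J_{i,t}(y')$,
$$\omega_i(y'):=\sum_y\nu_t(y)k_{i,t}(y,y')=\mathbb E\min\{\xi'/\gamma,1\}\in[0,1].$$
Hence $\mathbb E_t\omega_i(y_t)=1-\gamma/2$. Using $(1-R)\omega\ge(1-R)-(1-\omega)$ and (3), we obtain
$$\mathbb E_t\langle\nu_t,\hat\ell_t\rangle\ge n-\mathbb E_tu(y_t)-n\gamma/2.$$

*The second moment.* We have $\hat\ell_t\le2n/\gamma$ and $\langle\nu_t,\hat\ell_t\rangle\le2n$. Therefore $\langle\nu_t,\hat\ell_t^2\rangle\le4n^2/\gamma$.

Taking expectations in (7), the quantity in the lemma is at most
$$\frac{\ln|\mathcal A|}\eta+\frac{2\eta n^2T}\gamma+\frac{n\gamma T}2\le4n\gamma T.\qquad\square$$

### A.4 Proof of Theorem 3(a)

**The creator.** Take $M$ from Lemma 1, and let $\Gamma=4M^2$ and $g(z)=\sqrt{z/\Gamma}$. The utility $f(q;x)-\Gamma q^2$ is strongly concave on $[0,1]$, and its maximizer is at most $1/(8M)$.

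For $\lambda\in[0,1]$, let $x_\lambda=(-1,\lambda,1,\dots,1)$, with polynomial $P_\lambda$ and maximizer $q(\lambda)$. The first-order condition is
$$\sigma'(P_\lambda(q))P_\lambda'(q)=2\Gamma q.$$
On $[0,1/8]$ we have $P_\lambda<0$ and $P_\lambda'\ge0$. The derivative of the left side in $\lambda$ is therefore
$$\sigma'(P_\lambda)\big[1+(1-2\sigma(P_\lambda))qP_\lambda'\big]>0.$$
By the implicit function theorem, $q(\lambda)$ is $C^1$ with positive derivative, and $q(0)=0$.

Set $b=q(1)$, $z_1=\Gamma b^2\le1/16$, $\hat z=1/2$ and $z^h=1$. GenAI is then unaffordable, responses lie in $[0,b]$, and $Q_0=(1-\alpha)b$.

**Cheapest payments.** Define $\pi(q(\lambda))=f(q(\lambda);x_\lambda)$. This is a strictly increasing $C^1$ function from $[0,b]$ into $[1/4,1/2]$. We claim that every contract inducing $q=q(\lambda)>0$ pays at least $\pi(q)$.

Optimality for the creator gives
$$\sigma'(P_x(q))P_x'(q)\ge2\Gamma q=\sigma'(P_\lambda(q))P_\lambda'(q)>0.$$
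Suppose that $P_x(q)<P_\lambda(q)$. Since $\sigma'$ increases on the negative axis, $P_x'(q)>P_\lambda'(q)$. Then $P_x(q)-qP_x'(q)<P_\lambda(q)-qP_\lambda'(q)$. This is impossible, because $x_\lambda$ minimizes
$$P_x(q)-qP_x'(q)=x_0-\sum_{j\ge2}(j-1)x_jq^j$$
over the parameter box. The claim follows.

**Revenues.** Let $K=\lceil T^{1/3}\rceil\ge2$. Divide $\pi([(1-\alpha/2)b,b])$ into $K$ intervals of length $2\epsilon$, with centers $t_j$. Then $\epsilon=c_0/K$, where $c_0\in(0,1/8]$ depends only on $d$ and $\alpha$. In instance $j$, revenue is Bernoulli with mean
$$r^{(j)}(q)=\pi(q)+\tfrac12\big(\epsilon-|\pi(q)-t_j|\big)_+,$$
extended as a constant beyond $b$. This function is nondecreasing, takes values in $[1/4,3/4]$, and is Lipschitz uniformly in $j$ and $K$.

By the claim, $u^*=\epsilon/2$, and every round with $|\pi(q)-t_j|\ge\epsilon$ costs at least $\epsilon/2$. Strong concavity makes the response Lipschitz in $x$, so the profit is uniformly Lipschitz. An optimal contract exceeds $Q_0$ by at least $\alpha b/2$. Small cubes containing it therefore satisfy Assumption 1, with constants depending only on $d$ and $\alpha$.

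**Testing.** Let $N_j$ count the rounds with $|\pi(q)-t_j|<\epsilon$. Let $\mathbb P_0$ be the law of the interaction when the mean revenue is $\pi$. Some $j$ has $\mathbb E_0N_j\le T/K$. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. The chain rule [11] thus gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac43\epsilon^2T/K\le1/48.$$
By Pinsker's inequality, $\mathbb E_jN_j\le T/K+T/\sqrt{96}\le3T/4$. The expected regret on instance $j$ is at least $\epsilon T/8\ge c_0T^{2/3}/16$. $\square$

### A.5 Proof of Theorem 3(b)

**The family.** Let $\epsilon=1/\lceil T^{1/d}\rceil\le1/8$, $N=\epsilon^{-(d-1)}$ and $\zeta=\epsilon/(2N)$. Tile $[0,1]^{d-1}$, up to boundaries, by open cubes $B_1,\dots,B_N$ of side $\epsilon$, with centers $x^j$. The function
$$\psi_j(x)=\tfrac12\big(\epsilon/2-\|x-x^j\|_\infty\big)\in[-1,1]$$
is positive exactly on $B_j$. Let $\phi(x)$ depend only on the first coordinate. It equals $0$ on $[-1,-1/2]$, equals $1/4$ on $[0,1]$, and is linear in between.

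Put $b_j=1-\alpha+\alpha j/(N+2)$ for $0\le j\le N+1$. Define
$$f(b_j;x)=\phi(x)+(2j-1+\psi_j(x))\zeta\quad(1\le j\le N),$$
and let $f(q;x)=\phi(x)$ at all other qualities. This family is upper semicontinuous in $q$ and $1$-Lipschitz in $x$.

**The instances.** Let $z_1=1/4$, $\hat z=1/2$ and $z^h=1$. In instance $j^*$, the function $g$ interpolates linearly between the values
$$g(0)=b_0,\quad g((2j^*-1)\zeta)=b_{j^*},\quad g(1/4)=b_{N+1},\quad g(1)=1,$$
and $g(2j\zeta)=b_j$ for all other $j\in\{1,\dots,N\}$. Ties favor zero effort. Revenue is deterministic. It equals $0$ up to quality $b_0$ and $1/4+2\epsilon$ above it.

Every contract is feasible. If $x\in B_{j^*}$, the response is $b_{j^*}$ and the profit is
$$2\epsilon-(2j^*-1+\psi_{j^*}(x))\zeta\in[\epsilon,2\epsilon].$$
Otherwise, the response is $b_0$ and the profit is $-\phi(x)$.

Assumption 1 holds with $L=2$ and $\delta_0=1/2$. For $\delta\le\epsilon$, use a cube whose base lies in a corner of $B_{j^*}$, where $\psi_{j^*}\le\delta/2$. For $\epsilon<\delta\le1/2$, use a cube on which $\phi=0$.

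**The regret.** Fix the algorithm's internal randomness and run it with constant feedback: response $b_0$ and revenue $0$. Its run on instance $j^*$ agrees with this run until it enters $B_{j^*}$. For uniform $j^*$, with probability at least $3/4$, this cube is not among the first $\lfloor N/4\rfloor$ distinct cubes visited.

In that event there are two cases. If the algorithm never enters $B_{j^*}$, it loses at least $\epsilon T$. Otherwise, it first visits $\lfloor N/4\rfloor$ other cubes and loses at least $1/4$ at each. The average regret over instances is therefore at least
$$\tfrac34\min\{\epsilon T,\lfloor N/4\rfloor/4\}=\Omega(T^{(d-1)/d}).\qquad\square$$

**Remark 2.** In this construction, raise the positive revenue to $3/4$ and decrease $\epsilon$ until $N\ge4T$. Then $u^*\ge3/8$, and the algorithm never enters $B_{j^*}$ with probability at least $3/4$. So without Assumption 1, Lipschitz families can force linear regret.
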